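\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}[thm]{Definition}
\newtheorem{pro}[thm]{Proposition}
\newtheorem{exam}[thm]{Example}
\newcommand{\pf}{\noindent{\bfseries\slshape Proof}\ }
\newcommand{\s}{\mathsf{s}}
\newcommand{\p}{\mathsf{p}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bW}{\mathbf{W}}

\title{Foundational laws of hesitant fuzzy sets and type-2 fuzzy sets have no finite equational basis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hesitant fuzzy sets and type-2 fuzzy sets describe membership degrees that are themselves uncertain. Their union and intersection obey only some of the laws of classical sets. This article proves that no finite list of identities, and no list in a bounded number of variables, axiomatizes the identities that remain valid. The result holds with or without complement and constants, and it answers the finite basis problem of Harding, Walker and Walker for the truth value algebra of type-2 fuzzy sets. It also holds for the variety generated by all bichains and for hesitant fuzzy soft $\beta$-covering approximation spaces. Conditional laws behave differently: an algebra can be represented by hesitant fuzzy sets, or by type-2 fuzzy sets, if and only if all its four-generated subalgebras can. Hence both theories have a finite complete system of quasi-identities.
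\end{abstract}

\section{Introduction}

Calculation with any kind of set rests on the laws of union, intersection and complement. For classical sets these are the laws of Boolean algebras. For fuzzy sets and interval-valued fuzzy sets they are the laws of Kleene algebras and De Morgan algebras, respectively \cite{Kal,GWW}. In each case a short list of identities implies all the others.

Richer membership degrees were introduced later. In the type-2 fuzzy sets of Zadeh \cite{Zad}, a membership degree is a fuzzy subset of $[0,1]$. In the hesitant fuzzy sets of Torra \cite{Tor}, it is a subset of $[0,1]$. Absorption and distributivity fail in both settings. Lu, Xu et al.\ \cite{LX} introduced several inclusion relationships for hesitant fuzzy sets and examined which classical laws survive. Lu \cite{Lu} continued this work for hesitant fuzzy soft $\beta$-covering approximation spaces. These studies establish laws one at a time, which raises the question of whether the list can ever be complete.

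For type-2 fuzzy sets this is a known problem. Harding, Walker and Walker \cite{HWW10} proved that the truth value algebra $\bM$ of type-2 fuzzy sets has the same identities as a finite algebra. When only union and intersection are kept, this algebra can be taken to be a four-element bichain $\bB$. They asked whether these algebras have finite equational bases \cite{HWW13,HWW15}; see also the monograph \cite{HWW16} and the study of varieties of bichains by Harding and Romanowska \cite{HR}. The closest result is due to Luo and Zhang \cite{LZ}. They proved that a single identity defines the variety generated by $\bB$ inside the variety $\mathsf{BCh}$ generated by all bichains. This basis is relative to the identities of $\mathsf{BCh}$, so it does not decide the finite basis problem.

We give a negative answer, together with a finite substitute.

(i) The identities of $\bM$, $\bB$, $\mathsf{BCh}$ and hesitant fuzzy sets have no basis in a bounded number of variables. For hesitant fuzzy sets, three membership grades are enough to cause this (Theorems \ref{main} and \ref{list}). The conclusion persists when the approximation operators of \cite{Lu} are added (Theorem \ref{rough}).

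(ii) The quasi-identities of hesitant fuzzy sets without repeated grades have a finite basis in four variables, and so do those of $\bM$ (Theorems \ref{rep} and \ref{quasi}).

The proof of (i) follows the classical strategy of constructing an algebra that satisfies all the laws in few variables but violates a law in many variables. Our construction uses graphs without short cycles; hypergraphs of large girth have served a similar purpose for semirings \cite{JRZ}.

Section 2 collects the definitions. Section 3 proves (i), and Section 4 proves (ii). Section 5 gives the conclusion.

\section{Basic knowledge of hesitant fuzzy sets and type-2 fuzzy sets}

Unless stated otherwise, algebras have the signature $\{\cup,\cap,{}^c,0,1\}$. As in \cite{Lu}, the classical union of sets is written $\sqcup$.

\subsection{Reviews of hesitant fuzzy sets}

A \emph{scale} is a set $L\subseteq[0,1]$ that contains $0$ and is closed under $\gamma\mapsto1-\gamma$.

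\begin{defn}\cite{Tor}
The algebra $\bH(L)$ consists of the nonempty finite subsets of $L$. With $h^-=\min h$ and $h^+=\max h$, its operations are
\begin{align*}
h\cup g&=\{\gamma\in h\sqcup g:\gamma\geqslant\max(h^-,g^-)\},\\
h\cap g&=\{\gamma\in h\sqcup g:\gamma\leqslant\min(h^+,g^+)\},
\end{align*}
$h^c=\{1-\gamma:\gamma\in h\}$, $0=\{0\}$ and $1=\{1\}$. Put $\bH=\bH([0,1])$. A hesitant fuzzy set on $U$ is a map $U\to\bH$, and operations are performed pointwise.
\end{defn}

In \cite{LX,Lu}, grades may be repeated and $\sqcup$ adds multiplicities. We denote this algebra of multisets by $\bH^*(L)$. Forgetting multiplicities is a homomorphism from $\bH^*(L)$ onto $\bH(L)$.

\begin{defn}\cite{LX}
Write $h\subset_a g$ if $h^-\leqslant g^-$ and $h^+\leqslant g^+$. Write $h=_a g$ if $h^-=g^-$ and $h^+=g^+$.
\end{defn}

\begin{pro}\label{bounds}
The algebras $\bH(L)$ and $\bH^*(L)$ have these properties.

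(1) The maps $h\mapsto h^-$ and $h\mapsto h^+$ send $\cup$ to $\max$ and $\cap$ to $\min$.

(2) $h=_a g$ if and only if $h\cup g=h\cap g$.

(3) $h\subset_a g$ if and only if $h\cap g=_a h$.
\end{pro}

\pf (1) follows from the definition, and (3) follows from (1). If $h=_a g$, then both $h\cup g$ and $h\cap g$ equal $h\sqcup g$. The converse in (2) follows from (1). $\blacksquare$

\medskip
Thus statements involving $\subset_a$ and $=_a$ can be written as equations.

\subsection{Reviews of type-2 fuzzy sets}

\begin{defn}\cite{Zad,HWW10}
The algebra $\bM$ consists of all maps $f:[0,1]\to[0,1]$, with
\[
(f\cup g)(r)=\sup_{\max(u,v)=r}\min(f(u),g(v)),\qquad
(f\cap g)(r)=\sup_{\min(u,v)=r}\min(f(u),g(v)),
\]
and $f^c(r)=f(1-r)$. Its constants are the characteristic functions of $\{0\}$ and $\{1\}$. A type-2 fuzzy set on $U$ is a map $U\to\bM$.
\end{defn}

The characteristic functions form a subalgebra $\bP$ of $\bM$. We regard it as the algebra of all subsets of $[0,1]$, where
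\[
h\cup g=\{\max(\gamma,\delta):\gamma\in h,\ \delta\in g\},\qquad
h\cap g=\{\min(\gamma,\delta):\gamma\in h,\ \delta\in g\}.
\]
On nonempty finite sets these are Torra's operations, so $\bH$ is a subalgebra of $\bP$.

\subsection{Identities and bichains}

An \emph{identity} is a universally quantified equation between terms. A \emph{quasi-identity} is a universally quantified implication from finitely many equations to one equation. A \emph{variety} is a class defined by identities. An algebra and its direct power over a nonempty set $U$ satisfy the same identities and quasi-identities, so it suffices to study membership degrees.

\begin{defn}
An algebra or a class of algebras is \emph{finitely based} if finitely many of its identities imply all the others. It has \emph{infinite rank} if there is no $k$ such that its identities in at most $k$ variables imply all the others.
\end{defn}

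Infinite rank excludes a finite basis.

\begin{defn}\cite{HWW10}
A \emph{bichain} is an algebra with operations $\cup$ and $\cap$, where $\cup$ is the maximum for one total order and $\cap$ is the minimum for a second total order. The bichain $\bB=\{0,\s,\p,1\}$ is given by
\[
0<\s<\p<1\ \text{ for }\cup,\qquad\qquad 0<\p<\s<1\ \text{ for }\cap .
\]
\end{defn}

We equip $\bB$ with the constants $0,1$ and with the complement that exchanges $0,1$ and fixes $\s,\p$. For an algebra $\bA$, let $\bA_\infty$ be obtained by adding an element $\infty=\infty^c$ that is absorbing for both $\cup$ and $\cap$. Then $\bB_\infty$ is also a bichain.

The elements of $\bB_\infty$ describe the position of a set $h\subseteq[0,1]$ relative to a point $r\in[0,1]$. Put $\theta_r(\emptyset)=\infty$, and for $h\neq\emptyset$ put
\[
\theta_r(h)=\begin{cases}
0,&\text{all points of $h$ are smaller than $r$},\\
1,&\text{all points of $h$ are larger than $r$},\\
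\p,&r\in h,\\
\s,&r\notin h\text{ and $h$ has points on both sides of $r$}.
\end{cases}
\]

\begin{exam}
For $h=\{0.2,0.7\}$ we have $\theta_{0.1}(h)=1$, $\theta_{0.2}(h)=\p$, $\theta_{0.5}(h)=\s$ and $\theta_{0.9}(h)=0$.
\end{exam}

The reduction of $\bM$ to finite algebras is due to \cite{HWW10}. We prove the forms that we need, here and in Proposition \ref{states}.

\begin{pro}\label{red}
(1) Each $\theta_r:\bP\to\bB_\infty$ preserves $\cup,\cap,0,1$, and these maps separate the elements of $\bP$.

(2) $\bM$ embeds in a direct power of $\bP$.

(3) $\bM$ and $\bH(L)$ satisfy every identity in $\cup,\cap$ that holds in all bichains.

(4) If $|L|\geqslant3$, then $\bB$ embeds in $\bH(L)$. In particular, $\bB$ embeds in $\bM$.
\end{pro}

\pf (1) Consider $h\cup g$; the case of $\cap$ is dual. If one set is empty, so is $h\cup g$. Suppose both are nonempty. If one lies above $r$, so does $h\cup g$. If one lies below $r$, then $h\cup g$ has a point below, at or above $r$ exactly when the other does. In the remaining case, both sets have points $\leqslant r$ and points $\geqslant r$. Then $r\in h\cup g$ exactly when $r\in h$ or $r\in g$, and otherwise $h\cup g$ has points on both sides of $r$. These are the rules of $\bB_\infty$.

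The constants are to be read as follows. For $0<r<1$, the sets $\{0\}$ and $\{1\}$ go to $0$ and $1$. At the endpoints, the displayed formula takes only the values $\p,1$ when $r=0$, and only the values $0,\p$ when $r=1$. Each of these pairs is a two-element lattice, so \emph{from now on we rename the value $\p$ as $0$ for $r=0$, and as $1$ for $r=1$}. Then every $\theta_r$ preserves the constants as well. The value $\theta_r(h)$ determines whether $r\in h$, which gives separation.

(2) For $0\leqslant\alpha<1$, the map $f\mapsto\{r:f(r)>\alpha\}$ is a homomorphism $\bM\to\bP$, because a supremum exceeds $\alpha$ exactly when one of its terms does. These maps separate the elements of $\bM$.

(3) follows from (1) and (2).

(4) Choose $\gamma\in L$ with $0<\gamma<1$. Send $0,\s,\p,1$ to $\{0\}$, $\{0,1\}$, $\{0,\gamma,1-\gamma,1\}$, $\{1\}$, respectively. $\blacksquare$

\section{Identities of hesitant fuzzy sets and type-2 fuzzy sets}

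\subsection{A sequence of identities}

For $n\geqslant2$, let $\Theta_n$ be the graph formed by two vertices joined by three internally disjoint paths, each with $n$ edges. It is simple and bipartite, it has $3n$ edges and $3n-1$ vertices, and each of its cycles has $2n$ vertices. Color the vertices with $0$ and $1$ so that adjacent vertices have different colors.

We use the set $X$ of edges as a set of variables. For $i\in\{0,1\}$, let $\Pi_i$ be the set of pairs $\{x,y\}$ of distinct edges that meet at a vertex of color $i$. The sets $\Pi_0$ and $\Pi_1$ are nonempty and disjoint.

\begin{defn}
Put
\[
T_n=\bigcup_{\{x,y\}\in\Pi_0}(x\cap y),\qquad
S_n=\bigcap_{\{x,y\}\in\Pi_1}\big((x\cup y)\cup T_n\big).
\]
The identity $\varepsilon_n$ is $S_n\cup T_n=S_n\cap T_n$.
\end{defn}

In the terminology of \cite{HWW16}, $\varepsilon_n$ is the double of $S_n=T_n$. For hesitant fuzzy sets it says $S_n=_aT_n$.

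\begin{exam}
Let $n=2$, let the $i$th path have edges $x_i,y_i$, and give color $0$ to the two vertices of degree three. Then
\[
T_2=\bigcup_{i<j}\big((x_i\cap x_j)\cup(y_i\cap y_j)\big),\qquad
S_2=\bigcap_{i=1}^3(x_i\cup y_i\cup T_2).
\]
On $\{0,1\}$, the identity $\varepsilon_2$ is a pigeonhole principle: if each pair $x_i,y_i$ contains a $1$, then two of the $x_i$ or two of the $y_i$ equal $1$.
\end{exam}

\begin{pro}\label{valid}
The identity $\varepsilon_n$ holds

(1) in every bichain, and hence in $\bM$ and $\bH(L)$;

(2) in $\bH^*(L)$.
\end{pro}

\pf (1) Assign elements of a bichain to the edges. At each vertex of color $1$, mark one incident edge whose value is least in the order for $\cup$. At each vertex of color $0$, mark one incident edge whose value is greatest in the order for $\cap$.

There are more edges than vertices, so some edge $x$ is unmarked. Let $y$ and $z$ be the edges marked at its ends of colors $1$ and $0$, respectively. Then $\{x,y\}\in\Pi_1$, $\{x,z\}\in\Pi_0$, and the values satisfy $x\cup y=x=x\cap z$. So the factor $(x\cup y)\cup T_n$ of $S_n$ equals $T_n$, which gives $S_n\cap T_n=S_n$. In a bichain $S_n$ equals one of its factors, so also $S_n\cup T_n=S_n$. The assertion for $\bM$ and $\bH(L)$ follows from Proposition \ref{red} (3).

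(2) By (1), $S_n=T_n$ holds in $([0,1],\max,\min)$. Proposition \ref{bounds} (1) gives $S_n=_aT_n$ in $\bH^*(L)$, and Proposition \ref{bounds} (2) gives $\varepsilon_n$. $\blacksquare$

\subsection{Safe vectors}

A \emph{polynomial} is a term in which the additional constant $\s$ may occur. Polynomials are evaluated in $\bB$. Define three binary relations on $\bB$:
\begin{align*}
R_1&=\{(a,b):a\in\{0,1\}\Rightarrow b=a\},\\
R_2&=R_1\setminus\{(\s,\p)\},\\
R_3&=\{(a,b):a\neq\p\Rightarrow b=a\}.
\end{align*}

\begin{pro}\label{rel}
Let $q$ be a polynomial and $i\in\{1,2,3\}$. If two assignments $\alpha,\alpha'$ satisfy $(\alpha(x),\alpha'(x))\in R_i$ for every variable $x$, then $(q(\alpha),q(\alpha'))\in R_i$.
\end{pro}

\pf The relation $R_i$ consists of $(0,0)$, $(1,1)$, all pairs $(\p,b)$, and the pairs $(\s,b)$ with $b\in Y_i$. Here $Y_1=\bB$, $Y_2=\{0,\s,1\}$ and $Y_3=\{\s\}$. Each $Y_i$ contains $\s$ and is closed under $\cup,\cap,{}^c$. So $R_i$ contains $(\s,\s)$ and is closed under complement.

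For $\cup$, the pair $(0,0)$ is neutral and $(1,1)$ is absorbing. For two pairs of $R_i$ other than these, either the union has first coordinate $\p$, or both pairs lie in $\{\s\}\times Y_i$. Thus $R_i$ is closed under $\cup$, and dually under $\cap$. Induction on $q$ finishes the proof. $\blacksquare$

\begin{defn}
For $x\in X$, define the assignment $\omega_x:X\to\bB$ by
\[
\omega_x(y)=\begin{cases}
\p,&y=x,\\
i,&\{x,y\}\in\Pi_i,\ i\in\{0,1\},\\
\s,&\text{otherwise}.
\end{cases}
\]
For a polynomial $q$ in the variables $X$, let $\widehat q\in\bB^X$ be the vector with $\widehat q(x)=q(\omega_x)$. These vectors form a subalgebra $\bW_n$ of $\bB^X$. It contains the constant vector $\overline{\s}$. A vector is \emph{safe} if none of its coordinates is $\p$.
\end{defn}

The safe vectors form a subalgebra. They are the right identities in $\bW_n$ of the operation $a\cup(a\cap u)$; such right identities are also central in \cite{LZ}.

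\begin{exam}\label{clauses}
For $x\in X$ the vector $\widehat x$ is unsafe, and its only coordinate equal to $\p$ is at $x$. If $\{x,y\}\in\Pi_1$, then $\widehat x\cup\widehat y$ equals $1$ at both $x$ and $y$, so it is safe. If $\{x,y\}\in\Pi_0$, then $\widehat x\cap\widehat y$ equals $0$ at both $x$ and $y$, so it is safe.
\end{exam}

The next proposition is the main step. On a small set of coordinates, a single Boolean assignment accounts for the values $0$ and $1$ of all safe vectors at once.

\begin{pro}\label{forest}
Let $n\geqslant3$.

(1) For each $Y\subseteq X$ with $|Y|<n$ there is an assignment $\sigma:X\to\{0,1\}$ with this property: if $\widehat q$ is safe, $x\in Y$ and $\widehat q(x)\in\{0,1\}$, then $q(\sigma)=\widehat q(x)$.

(2) No safe vector of $\bW_n$ has both a coordinate $0$ and a coordinate $1$.
\end{pro}

\pf (1) Let $N$ be the set of ends of the edges in $Y$. Since $|N|<2n$, the subgraph induced on $N$ is a forest. Choose a root in each of its trees, and orient the edges of each tree away from its root. Orient each edge with exactly one end in $N$ away from that end. Orient the remaining edges arbitrarily. Let $\sigma(y)$ be the color of the initial vertex of $y$.

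Let $\widehat q$ be safe, and fix a tree $\Gamma$ of the forest. For a vertex $v$ of $\Gamma$, let $\sigma_v$ be the assignment obtained by moving the root of $\Gamma$ to $v$ and keeping the orientations of all edges outside $\Gamma$. Then $\sigma$ is one of the $\sigma_v$.

Consider an edge $x$ of $\Gamma$ with ends $v,w$. Moving the root from $v$ to $w$ reverses $x$ and no other edge. For both choices of root, each edge $y\neq x$ incident with $v$ or $w$ is oriented away from that vertex. For such an edge,
\[
\sigma_v(y)=\sigma_w(y)=\omega_x(y).
\]
Let $\alpha$ agree with $\sigma_v$ and $\sigma_w$ outside $x$, and put $\alpha(x)=\p$. Then $(\omega_x(y),\alpha(y))\in R_2$ for all $y\in X$. Since $q(\omega_x)\neq\p$, Proposition \ref{rel} gives $q(\alpha)\neq\p$. It also gives $q(\alpha)=q(\omega_x)$ whenever $q(\omega_x)\in\{0,1\}$.

The assignment $\alpha$ is related by $R_3$, coordinatewise, to both $\sigma_v$ and $\sigma_w$. Since $q(\alpha)\neq\p$, we obtain
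\[
q(\sigma_v)=q(\alpha)=q(\sigma_w).
\]
This holds for every edge of the connected graph $\Gamma$, so $q(\sigma_v)=q(\sigma)$ for all vertices $v$ of $\Gamma$. Consequently $q(\sigma)=q(\omega_x)$ for every edge $x$ of $\Gamma$ with $q(\omega_x)\in\{0,1\}$. Each edge of $Y$ belongs to one of the trees, and (1) follows.

(2) Apply (1) to the set consisting of the two coordinates. $\blacksquare$

\subsection{Algebras that satisfy all identities in few variables}

We now replace the single element $\overline{\s}$ of $\bW_n$ by two copies.

\begin{defn}\label{An}
Let $n\geqslant3$. The finite algebra $\bA_n$ consists of the following pairs $(f,\lambda)$, where $f\in\bW_n$ and $\lambda$ is called the \emph{label}.

(1) If $f$ is unsafe, then $\lambda$ is the symbol $*$.

(2) If $f$ is safe and $f\neq\overline{\s}$, then $\lambda$ is the element of $\{0,1\}$ that occurs as a coordinate of $f$. It is unique by Proposition \ref{forest} (2).

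(3) If $f=\overline{\s}$, then both $\lambda=0$ and $\lambda=1$ are allowed.

The operations and constants act on first components as in $\bW_n$. This determines the result unless its first component is $\overline{\s}$. In that case we set
\begin{align*}
(f,\lambda)\cup(g,\mu)&=(\overline{\s},\max(\lambda,\mu))&&\text{if }f\cup g=\overline{\s},\\
(f,\lambda)\cap(g,\mu)&=(\overline{\s},\min(\lambda,\mu))&&\text{if }f\cap g=\overline{\s},\\
(\overline{\s},\lambda)^c&=(\overline{\s},1-\lambda).
\end{align*}
\end{defn}

These rules make sense. If $f\cup g=\overline{\s}$, then all coordinates of $f$ and $g$ lie in $\{0,\s\}$. If $f\cap g=\overline{\s}$, they lie in $\{\s,1\}$. In both cases $f$ and $g$ are safe, so $\lambda,\mu\in\{0,1\}$.

\begin{pro}\label{key}
Let $k\geqslant1$ and $n>4^k$.

(1) $\bA_n$ does not satisfy $\varepsilon_n$.

(2) $\bA_n$ satisfies every identity of $\bB$ in at most $k$ variables.
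\end{pro}

\pf (1) Let $(f,\lambda),(g,\mu)\in\bA_n$ with $f,g$ safe. We first check that their union has label $\max(\lambda,\mu)$. If $f\cup g=\overline{\s}$, this is the definition. Otherwise $(f\cup g)(x)\in\{0,1\}$ for some $x$, and this value is the label. Since $(f(x),\lambda)$ and $(g(x),\mu)$ lie in $R_1$, it equals $\max(\lambda,\mu)$. Dually, the intersection has label $\min(\lambda,\mu)$.

Assign $(\widehat x,*)$ to each variable $x$. By Example \ref{clauses}, $x\cap y$ has label $0$ for $\{x,y\}\in\Pi_0$, and $x\cup y$ has label $1$ for $\{x,y\}\in\Pi_1$. Hence $T_n$ has label $0$ and $S_n$ has label $1$. The two sides of $\varepsilon_n$ therefore have labels $1$ and $0$.

(2) Fix elements $a_i=(f_i,\lambda_i)$ of $\bA_n$ for $1\leqslant i\leqslant k$. Choose polynomials $q_i$ with $\widehat{q_i}=f_i$, taking the constant polynomial $q_i=\s$ when $f_i=\overline{\s}$.

The tuple $(f_1(x),\dots,f_k(x))$ takes at most $4^k$ values as $x$ ranges over $X$. Choose $Y\subseteq X$ with $|Y|\leqslant4^k<n$ on which all these values occur. Let $\sigma$ be given by Proposition \ref{forest} (1), and define $b_1,\dots,b_k\in\bB$ by
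\[
b_i=\begin{cases}\lambda_i,&f_i=\overline{\s},\\ q_i(\sigma),&f_i\neq\overline{\s}.\end{cases}
\]
In both cases $(q_i(\sigma),b_i)\in R_1$.

\emph{Claim.} If $t$ is a term and $t(a_1,\dots,a_k)=(f,\lambda)$ with $f$ safe, then $t(b_1,\dots,b_k)=\lambda$.

We use induction on $t$. Suppose first that $f\neq\overline{\s}$, so that $\lambda$ is a coordinate of $f$. Since $f=t(f_1,\dots,f_k)$, the choice of $Y$ gives $f(x)=\lambda$ for some $x\in Y$. The polynomial $q=t(q_1,\dots,q_k)$ has $\widehat q=f$. By the choice of $\sigma$,
\[
t(q_1(\sigma),\dots,q_k(\sigma))=q(\sigma)=\lambda\in\{0,1\}.
\]
Proposition \ref{rel} for $R_1$ gives $t(b_1,\dots,b_k)=\lambda$.

Suppose next that $f=\overline{\s}$. Then $t$ is neither $0$ nor $1$. If $t$ is a variable, the claim is the definition of $b_i$. Otherwise, as observed after Definition \ref{An}, the values of the immediate subterms of $t$ have safe first components. By induction, these subterms evaluate at $(b_1,\dots,b_k)$ to their labels. The three rules of Definition \ref{An} combine labels exactly as $\bB$ combines $0$ and $1$. This proves the claim.

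Now let $t=t'$ be an identity of $\bB$ in $k$ variables. The elements $t(a_1,\dots,a_k)$ and $t'(a_1,\dots,a_k)$ have the same first component, because $\bW_n$ is a subalgebra of $\bB^X$. If this component is unsafe, both labels are $*$. If it is safe, the labels are $t(b_1,\dots,b_k)$ and $t'(b_1,\dots,b_k)$, which are equal. $\blacksquare$

\subsection{Nonexistence of finite equational bases}

Let $\tau$ be any signature with $\{\cup,\cap\}\subseteq\tau\subseteq\{\cup,\cap,{}^c,0,1\}$. In this subsection algebras are considered in the signature $\tau$.

\begin{thm}\label{main}
Let $\mathcal V$ be a variety that contains $\bB$ and satisfies $\varepsilon_n$ for infinitely many $n$. Then $\mathcal V$ has infinite rank. Moreover, no set of identities in a bounded number of variables has the same finite models as $\mathcal V$.
\end{thm}

\pf It suffices to prove the second assertion. Suppose that $\Sigma$ is such a set, with at most $k$ variables in each identity. Then $\bB$ satisfies $\Sigma$. Choose $n>4^k$ such that $\mathcal V$ satisfies $\varepsilon_n$. By Proposition \ref{key}, the finite algebra $\bA_n$ satisfies $\Sigma$ and does not belong to $\mathcal V$. This is a contradiction. $\blacksquare$

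\begin{thm}\label{list}
(1) The truth value algebra $\bM$ of type-2 fuzzy sets has infinite rank, and so does $\bB$.

(2) If $|L|\geqslant3$, then $\bH(L)$ and $\bH^*(L)$ have infinite rank.

(3) $\bH(L)$ is finitely based if and only if $L=\{0,1\}$.

(4) For $\tau=\{\cup,\cap\}$, every subvariety of $\mathsf{BCh}$ that contains $\bB$ has infinite rank. In particular, $\mathsf{BCh}$ is not finitely based.
\end{thm}

\pf The varieties concerned in (1), (2) and (4) satisfy every $\varepsilon_n$ by Proposition \ref{valid}. They contain $\bB$, by hypothesis or by Proposition \ref{red} (4) and the homomorphism from $\bH^*(L)$ onto $\bH(L)$. So Theorem \ref{main} applies.

For (3), $\bH(\{0,1\})$ is a three-element lattice, possibly with additional operations. Every finite lattice with finitely many additional operations is finitely based \cite{Bak}. The other scales are covered by (2). $\blacksquare$

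\subsection{Hesitant fuzzy soft $\beta$-covering approximation spaces}

Here membership degrees lie in $\bH^*([0,1])$. Fix such a degree $\beta$, and let $\subset_\star$ be one of the six inclusion relationships $\subset_p,\subset_a,\subset_m,\subset_s,\subset_t,\subset_n$ of \cite{LX,Lu}. We need only one immediate consequence of their definitions: $\beta\subset_\star\{1,\dots,1\}$, where the number of entries is $|\beta|+1$ for $\subset_t$ and one for the other five.

\begin{defn}\cite{Lu}
Let $U$ and $E$ be nonempty finite sets, and let $F(e)$ be a hesitant fuzzy set on $U$ for each $e\in E$. The triple $(U,F,E)$ is a hesitant fuzzy soft $\star\beta$-covering approximation space if $\beta\subset_\star\bigcup_{e\in E}F(e)(x)$ for every $x\in U$. Its neighborhoods and approximation operators are
\[
SN_x=\bigcap\{F(e):\beta\subset_\star F(e)(x)\},
\]
\[
SN_-(Q)(x)=\bigcap_{y\in U}\big(SN_x(y)^c\cup Q(y)\big),\qquad
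SN_+(Q)(x)=\bigcup_{y\in U}\big(SN_x(y)\cap Q(y)\big).
\]
\end{defn}

We consider the spaces in which every neighborhood is defined. Each gives an algebra of hesitant fuzzy sets in the signature $\{\cup,\cap,{}^c,0,1,SN_-,SN_+\}$.

\begin{thm}\label{rough}
For every $\beta$ and each of the six inclusion relationships, the class of these algebras has infinite rank.
\end{thm}

\pf Take $U=\{x\}$, $E=\{e\}$ and $F(e)(x)=\{1,\dots,1\}$ as above. After multiplicities are forgotten, both approximation operators of this space become the identity map of $\bH$. Hence deleting $SN_-$ and $SN_+$ from an identity of the class gives an identity of $\bH$, and so of $\bB$.

Let $n>4^k$, and interpret both operators as the identity map of $\bA_n$. By Proposition \ref{key}, the resulting algebra satisfies all identities of the class in at most $k$ variables, but not $\varepsilon_n$. By Proposition \ref{valid} (2), $\varepsilon_n$ holds in the class. $\blacksquare$

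\section{Quasi-identities of hesitant fuzzy sets and type-2 fuzzy sets}

Many propositions in \cite{LX,Lu} are conditional; an example is the transitivity of $\subset_a$. We show that a finite complete system exists when quasi-identities are allowed. General finite basis theorems for quasi-identities are given in \cite{Pig,DMMN}. The argument below does not use them, and it gives the explicit bound of four variables. We return to the full signature $\{\cup,\cap,{}^c,0,1\}$ and regard the one-element algebra as an empty direct power.

\subsection{States}

\begin{defn}
A \emph{state} on an algebra $\bA$ is a map $\varphi:\bA\to\bB$ that preserves $\cup,\cap,0,1$ and satisfies at least one of these conditions:

(i) for all $u$, $\varphi(u)=0$ implies $\varphi(u^c)=1$;

(ii) for all $u$, $\varphi(u)=1$ implies $\varphi(u^c)=0$.
\end{defn}

\begin{exam}\label{thetastate}
On the algebra of nonempty subsets of $[0,1]$, the map $\theta_r$ is a state for $0<r<1$. It satisfies (i) if $r\leqslant1/2$, and (ii) if $r\geqslant1/2$. The map $\theta_0$ records whether $0\in h$, and need not be a state. We therefore use
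\[
\eta(h)=\begin{cases}0,&h=\{0\},\\ \s,&0\in h\text{ and }h\neq\{0\},\\ 1,&0\notin h.\end{cases}
\]
Each of the properties $h=\{0\}$ and $0\in h$ holds for a union exactly when it holds for both arguments, and for an intersection exactly when it holds for at least one. So $\eta$ preserves $\cup,\cap,0,1$, and it satisfies (i). Dually, $h\mapsto\eta(h^c)^c$ is a state that determines whether $1\in h$. Thus states separate the nonempty subsets of $[0,1]$.
\end{exam}

On pairs of elements of $\bB$ define
\[
(a,b)\cup(a',b')=(a\cup a',b\cap b'),\qquad (a,b)\cap(a',b')=(a\cap a',b\cup b'),
\]
$(a,b)^c=(b,a)$, $0=(0,1)$ and $1=(1,0)$. Let $\bK$ be the eleven-element subalgebra
\[
\bK=\{(0,1),(1,0)\}\sqcup\{\s,\p,1\}^2 .
\]

\begin{pro}\label{states}
(1) $\bK$ embeds in $\bH$, and $\bK_\infty$ embeds in $\bM$.

(2) Let $\bA$ satisfy the De Morgan laws, $u^{cc}=u$ and $0^c=1$. Then these conditions are equivalent: $\bA$ embeds in a power of $\bH$; states separate the elements of $\bA$; $\bA$ embeds in a power of $\bK$.

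(3) $\bM$ embeds in a power of $\bK_\infty$.
\end{pro}

\pf Let $\bA$ satisfy the identities in (2). A state $\varphi$ satisfying (i) gives a homomorphism $u\mapsto(\varphi(u),\varphi(u^c))$ from $\bA$ to $\bK$. A state satisfying (ii) gives the homomorphism $u\mapsto(\varphi(u^c)^c,\varphi(u)^c)$. In either case, the homomorphism separates any two elements that $\varphi$ separates.

(1) Consider the nonempty sets $h\subseteq\{0,\frac14,\frac12,\frac34,1\}$ with $h^-,h^+\in\{0,\frac12,1\}$ and $\theta_{1/2}(h)\neq\s$. They form a subalgebra of $\bH$, by Propositions \ref{bounds} (1) and \ref{red} (1).

The homomorphism $h\mapsto(\theta_{1/4}(h),\theta_{1/4}(h^c))$ sends $\{0\},\{\frac12\},\{1\}$ to $(0,1),(1,1),(1,0)$. It maps the sets with bounds $(0,\frac12)$, $(\frac12,1)$ and $(0,1)$ bijectively onto $\{\s,\p\}\times\{1\}$, $\{1\}\times\{\s,\p\}$ and $\{\s,\p\}^2$, respectively. So this subalgebra is isomorphic to $\bK$. Adding $\emptyset$ gives a copy of $\bK_\infty$ in $\bP$.

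(2) The first condition implies the second by Example \ref{thetastate}. The second implies the third by the opening paragraph of this proof. The third implies the first by (1).

(3) By (2) and Example \ref{thetastate}, homomorphisms to $\bK$ separate the nonempty subsets of $[0,1]$. Extending them by $\emptyset\mapsto\infty$ embeds $\bP$ in a power of $\bK_\infty$. Now apply Proposition \ref{red} (2). $\blacksquare$

\subsection{Representation and finite bases}

\begin{thm}\label{rep}
Let $\bA$ be an algebra.

(1) $\bA$ embeds in a direct power of $\bH$ if and only if each subalgebra generated by at most four elements does.

(2) $\bA$ embeds in a direct power of $\bM$ if and only if each subalgebra generated by at most four elements does.
\end{thm}

\pf Necessity is clear in both parts.

(1) By hypothesis, $\bA$ satisfies every quasi-identity of $\bH$ in at most four variables. Define $u=_av$ in $\bA$ by $u\cup v=u\cap v$.

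In $\bH$, the relation $=_a$ is a congruence by Proposition \ref{bounds}. Its quotient is a De Morgan algebra, that is, a bounded distributive lattice with an order-reversing involution. This quotient also satisfies
\begin{equation}\label{top}
u\cup v=1\ \Longrightarrow\ v^c\leqslant u,
\end{equation}
because $\max(u^-,v^-)=1$ forces $u=\{1\}$ or $v=\{1\}$. All these facts are expressed by quasi-identities in at most three variables, so they hold for $\bA$ as well.

Let $a\neq b$ in $\bA$. By Proposition \ref{states} (2), it suffices to find a state that separates them.

\emph{Case 1: $a\neq_ab$.} In the quotient of $\bA$ by $=_a$, choose a prime filter $G$ that contains exactly one of the classes of $a$ and $b$. The set $G'=\{u:u^c\notin G\}$ is also a prime filter. If $u\notin G$ and $v\notin G'$, then $v^c\in G$, so $u\cup v\neq1$ by \eqref{top}. Hence the complements of $G$ and $G'$ generate a proper ideal. By the prime ideal theorem, some prime filter $G_0$ is contained in both $G$ and $G'$.

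Let $\varphi$ be $1$ on $G_0$, $\s$ on $G\setminus G_0$, and $0$ outside $G$. It preserves $\cup,\cap,0,1$. It satisfies (ii), since $u\in G_0\subseteq G'$ gives $u^c\notin G$. Its composite with the quotient map is the required state.

\emph{Case 2: $a=_ab$.} The class $Z$ of $a$ is a semilattice under $\cup$. Order it by $x\leqslant y$ if $x\cup y=y$. By symmetry assume $b\not\leqslant a$. An ideal of $Z$ is a down-set closed under $\cup$. By Zorn's lemma, choose an ideal $J$ that is maximal subject to $a\in J$ and $b\notin J$.

Write $x\langle w\rangle=x\cup(x\cap w)$. If $x\in Z$, then $x\langle w\rangle\in Z$. In $\bB$ we have $x\langle w\rangle=x$, with the single exception $\s\langle\p\rangle=\p$. Therefore $\bB$ satisfies
\begin{equation}\label{shift}
x=_aj\ \text{ and }\ x\cup j=j\quad\Longrightarrow\quad j\langle w\rangle=j\cup x\langle w\rangle,
\end{equation}
since its premises force $x=j$ or $(x,j)=(\s,\p)$. By Proposition \ref{red} (1), \eqref{shift} holds in $\bH$, and hence in $\bA$.

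Put $I=\{w\in\bA:a\langle w\rangle\in J\}$. If $w\notin I$, maximality gives $b\leqslant j\cup a\langle w\rangle$ for some $j\in J$. By \eqref{shift}, for each fixed $w$ and all sufficiently large $j$ in the directed set $J$,
\begin{equation}\label{large}
j\langle w\rangle=j\ \text{ if }w\in I,\qquad\qquad b\leqslant j\langle w\rangle\ \text{ if }w\notin I.
\end{equation}
Define $\varphi(w)$ by the first applicable line of
\[
\varphi(w)=\begin{cases}
\p,&w\notin I,\\
1,&w\cup b\in I,\\
0,&w\cap b\in I,\\
\s,&\text{otherwise}.
\end{cases}
\]

Let $u,v\in\bA$, and let $C$ be the subalgebra generated by $b,u,v$. It is finite, being a finitely generated subalgebra of a power of $\bK$. So one $j\in J$ satisfies \eqref{large} for all $w\in C$. Since $b\notin J$, we have $j\cup b\neq j$. The subalgebra generated by the four elements $j,b,u,v$ therefore has a state $\psi$ with $\psi(j\cup b)\neq\psi(j)$. Together with $j\cup b=j\cap b$, this forces $\psi(j)=\s$ and $\psi(b)=\p$.

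Applying $\psi$ to \eqref{large} shows that, for $w\in C$,
\[
w\in I\iff\psi(w)\neq\p .
\]
In $\bB$, we have $x\cup\p\neq\p$ exactly when $x=1$, and $x\cap\p\neq\p$ exactly when $x=0$. It follows that $\varphi=\psi$ on $C$.

Thus any two elements of $\bA$ lie in a subalgebra on which $\varphi$ is a state. So $\varphi$ preserves $\cup,\cap,0,1$. It cannot violate both (i) and (ii), since two elements would witness this. Hence $\varphi$ is a state. Finally $\varphi(b)=\p$, whereas $a\langle a\rangle=a\in J$ gives $\varphi(a)\neq\p$.

(2) By Proposition \ref{states}, we may replace $\bM$ by $\bK_\infty$. Put $z(u)=0\cap u$. In $\bK_\infty$ we have $z(\infty)=\infty$, and $z(u)=0$ for $u\neq\infty$. For $a\in\bA$ let
\[
N_a=\{u:a\cup z(u)=a\},\qquad D_a=\{u:z(u)=z(a)\}.
\]
In $\bK_\infty$, the condition $u\in N_a$ says that $u=\infty$ implies $a=\infty$. The next three facts are therefore true in $\bK_\infty$. They are expressed by quasi-identities in at most three variables, so they are true in $\bA$.

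(a) $N_a$ contains $0$ and $1$. A union, intersection or complement lies in $N_a$ if and only if all its arguments do.

(b) $D_a\subseteq N_a$, and $D_a$ is an algebra under $\cup,\cap,{}^c$ with constants $z(a)$ and $z(a)^c$. The map $u\mapsto u\cup z(a)$ is a homomorphism $N_a\to D_a$ that fixes $D_a$ pointwise.

(c) If $a\in N_b$ and $b\in N_a$, then $z(a)=z(b)$. If $z(a)=z(a)^c$, then $N_a=\bA$.

By (b), every homomorphism $D_a\to\bK$ extends to $N_a$. By (a), it extends further to a homomorphism $\bA\to\bK_\infty$ with value $\infty$ outside $N_a$.

Let $C$ be a subalgebra of $D_a$ generated by one to four elements. It is contained in the subalgebra of $\bA$ generated by the same elements. Two distinct elements of $C$ are separated by a homomorphism from the latter subalgebra to $\bK_\infty$. This homomorphism cannot send $z(a)$ to $\infty$, because it would then send all of $C$ to $\infty$. So it sends $z(a)$ to $0$ and restricts to a homomorphism $C\to\bK$. By (1) and Proposition \ref{states}, $D_a$ embeds in a power of $\bK$.

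Now let $a\neq b$. If $z(a)=z(b)$, separate $a$ and $b$ by a homomorphism $D_a\to\bK$ and extend it to $\bA$. Otherwise, by (c) and symmetry, we may assume $b\notin N_a$. By (c) again, $D_a$ has at least two elements, so some homomorphism $D_a\to\bK$ exists. Its extension sends $a$ into $\bK$ and $b$ to $\infty$. Thus homomorphisms to $\bK_\infty$ separate the elements of $\bA$. $\blacksquare$

\begin{thm}\label{quasi}
Let $\mathbf C$ be $\bH$ or $\bM$. There is a finite set $\Delta$ of quasi-identities in four variables whose models are exactly the algebras that embed in direct powers of $\mathbf C$. In particular, an identity or quasi-identity holds in $\mathbf C$ if and only if it follows from $\Delta$.
\end{thm}

\pf By Proposition \ref{states}, $\mathbf C$ has the same identities as the finite algebra $\bK$ or $\bK_\infty$. So the algebra $\mathbf F$ of its four-variable term functions is finite. Choose a term for each element of $\mathbf F$, with each variable representing itself. Let $\Delta$ consist of

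(a) the identities that record the operation tables of $\mathbf F$ on the chosen terms;

(b) all quasi-identities of $\mathbf C$ whose premises and conclusion are equations between chosen terms.

The set $\Delta$ is finite and holds in every subalgebra of a power of $\mathbf C$.

Conversely, let $\bA$ satisfy $\Delta$. By (a), a subalgebra of $\bA$ generated by at most four elements has the form $\mathbf F/\kappa$ for a congruence $\kappa$. Let $(f,g)\notin\kappa$. The quasi-identity whose premises are the equations in $\kappa$ and whose conclusion is $f=g$ fails in $\bA$. By (b), it fails in $\mathbf C$. A failing assignment gives a homomorphism $\mathbf F/\kappa\to\mathbf C$ that separates the classes of $f$ and $g$. Hence $\mathbf F/\kappa$ embeds in a power of $\mathbf C$, and Theorem \ref{rep} applies. $\blacksquare$

\section{Conclusion}

The identities of hesitant fuzzy sets, type-2 fuzzy sets, bichains and hesitant fuzzy soft $\beta$-covering approximation spaces have no finite basis. In each of these theories, for $n>4^k$, the valid identity $\varepsilon_n$ does not follow from the identities in $k$ variables. For hesitant fuzzy sets without repeated grades and for type-2 fuzzy sets, finitely many conditional laws in four variables do give a complete foundation. The corresponding question about conditional laws with repeated grades, or with approximation operators, is not settled here.

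\end{document}
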